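\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\erf}{\operatorname{erf}}

\begin{document}

\title[Sharp risk bounds for the $\alpha$-Brownian bridge]{The mirror trade-off for the $\alpha$-Brownian bridge: sharp risk bounds and unbiased estimators that attain them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $\alpha$-Brownian bridge is observed continuously up to time $T<1$, and $L=-\ln(1-T)$. Fix $0\le\alpha<1/2$ and let $T\to1$. We show that every estimator whose mean squared error at the mirror point $1-\alpha$ is $O(1/L)$ has mean squared error at least
\[
\big(2/\sqrt\pi+o(1)\big)(1-2\alpha)^2(1-T)^{1/2-\alpha}\sqrt{\ln L}
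\]
at $\alpha$. The maximum likelihood estimator and its bias-corrected version miss this bound by an unbounded factor. We attain it with an explicit estimator that is exactly unbiased for all $\alpha$ and $T$ and asymptotically efficient for $\alpha>1/2$. For unbiased estimators we also find the asymptotically smallest variance at each $\alpha\ne1/2$, and show that second-order efficiency at $1-\alpha$ multiplies the bound above by exactly $\sqrt2$.
\\[1.5mm]
{\bf Keywords:} $\alpha$-Brownian bridge, constrained risk inequality, Ornstein--Uhlenbeck process, unbiased estimation.
\end{abstract}

\maketitle

\section{Introduction}

The $\alpha$-Brownian bridge with parameter $\alpha\ge0$ is the solution of
\[
dX_t=-\frac{\alpha X_t}{1-t}\,dt+dW_t,\qquad X_0=0,\qquad 0\le t<1,
\]
where $W$ is a standard Brownian motion. We observe $X$ on $[0,T]$ for some $T<1$, write $L=-\ln(1-T)$, and ask how small the bias and the mean squared error (MSE) of an estimator of $\alpha$ can be.

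Limit theorems for the maximum likelihood estimator (MLE) are given by \citet{BP}. \citet{GT} computed its bias and proposed a corrected estimator (CMLE), obtained by inverting the mean of the MLE. In their simulations the CMLE has little bias and a smaller MSE than the MLE. They stress the danger of taking an incautious market, with small $\alpha$, for a cautious one. We shall see that a confusion of this kind, between $\alpha<1/2$ and $1-\alpha$, sets the limit to further improvement.

Most related work concerns the Ornstein--Uhlenbeck process, which is the same model on another time scale, or its autoregressive counterpart. Expansions of the bias and MSE of the MLE go back to Novikov; see \citet[Chapter 17]{LS} and \citet{HK}. The former reference also treats the sequential MLE, which is unbiased but needs an unbounded observation time on that scale. For fixed samples, \citet{Ph} analysed the inversion of the mean, \citet{Han} found numerically that shrinkage improves on least squares, and \citet{MW} computed estimators that are nearly unbiased and nearly minimize a weighted risk. \citet{BCS} showed that in the explosive case, which corresponds to $\alpha<1/2$, the large deviation rate function of the MLE is flat between the true parameter and its mirror image. Our bounds identify how much of the resulting risk is unavoidable. We know of no earlier sharp bound of this kind, or of an unbiased fixed-horizon estimator attaining one.

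Section~\ref{lower} contains the lower bounds and compares them with the risks of the MLE and the CMLE. In Section~\ref{upper} we construct estimators that are unbiased for every $T$ and attain the bounds as $T\to1$. Open problems are collected in Section~\ref{disc}, and the proofs are in the appendix.

\begin{remark}
We work with $\theta=(\alpha-\frac12)L$. Put $Z_r=X_t/\sqrt{L(1-t)}$, where $t=1-e^{-Lr}$ and $0\le r\le1$. Then $dZ_r=-\theta Z_r\,dr+dB_r$ for a Brownian motion $B$. Denote the law of $Z$ by $P_\theta$, for any real $\theta$. An estimator $\delta$ of $\theta$ corresponds to the estimator $\frac12+\delta/L$ of $\alpha$, whose MSE is $R(\delta,\theta)/L^2$, where
\[
R(\delta,\theta)=\E_\theta(\delta-\theta)^2 .
\]
The points $\alpha<1/2$ and $1-\alpha$ become $-\lambda$ and $\lambda$, with $\lambda=(\frac12-\alpha)L$ and $e^{-\lambda}=(1-T)^{1/2-\alpha}$. Limits are taken as $\lambda\to\infty$, and $\sim$ means that the ratio tends to one. Statements about the point $+\lambda$ also cover the case of fixed $T$ and $\alpha\to\infty$.
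\end{remark}

\section{Lower bounds for the MSE}\label{lower}

Let $Y=Z_1$ and $J=\int_0^1Z_r^2\,dr$. The likelihood and the MLE are
\begin{equation}\label{lik}
\ell_\theta=\frac{dP_\theta}{dP_0}=\exp\Big(\frac{\theta(1-Y^2)}2-\frac{\theta^2J}2\Big),\qquad \hat\theta=\frac{1-Y^2}{2J}.
\end{equation}
The Fisher information is
\[
m(\theta)=\E_\theta J=\frac1{2\theta}-\frac{1-e^{-2\theta}}{4\theta^2}.
\]
In this section an estimator may use the whole path and may depend on $\lambda$. Where unbiasedness is assumed, it is needed only at $-\lambda$ and in a neighbourhood of $\lambda$.

We first consider one parameter value at a time. The next bounds are applications of the inequalities of \citet{Bh} and \citet{CR}. Their interest is that both turn out to be asymptotically attained.

\begin{prop}\label{P1}
If $\delta$ is unbiased, then $R(\delta,\lambda)\ge2\lambda+9+o(1)$. Moreover, for every $\lambda>0$,
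\begin{equation}\label{hcr}
R(\delta,-\lambda)\ge\frac{4\lambda^2}{e^{\lambda}(2-e^{-2\lambda})^{-1/2}-1},
\end{equation}
and the right side is asymptotic to $4\sqrt2\,\lambda^2e^{-\lambda}$.
\end{prop}

The Cram\'er--Rao bound at $-\lambda$ is only $1/m(-\lambda)\sim4\lambda^2e^{-2\lambda}$. The gap is already visible at $T=0.8$, the horizon used in the simulations of \citet{GT}. There \eqref{hcr} says that an unbiased estimator of $\alpha$ has variance at least $1.5$ at $\alpha=0$, whereas the Cram\'er--Rao bound is about $0.42$.

By \eqref{lik}, the conditional law of the path given $Y$ is the same under $P_\lambda$ and $P_{-\lambda}$, a well-known property of Ornstein--Uhlenbeck bridges. The sign of $\theta$ must therefore be read from a single Gaussian variable. This links the risks at the two points and leads to our main lower bound.

\begin{prop}\label{P2}
Fix $0<\gamma\le2$ and suppose that
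\begin{equation}\label{hyp}
R(\delta,\lambda)\le2\lambda+O(\lambda^{2-\gamma}).
\end{equation}
If $\gamma>1$, suppose also that $\delta$ is unbiased. Then
\begin{equation}\label{main}
R(\delta,-\lambda)\ge\big(8\sqrt{\gamma/\pi}+o(1)\big)\,\lambda^2\sqrt{\ln\lambda}\;e^{-\lambda}.
\end{equation}
\end{prop}

This is a constrained risk inequality in the spirit of \citet{BL}. No superefficiency is involved, however. For $\gamma=1$, condition \eqref{hyp} asks only for the usual rate $O(1/L)$ at $1-\alpha$, and \eqref{main} is the bound stated in the abstract.

We now turn to the existing estimators. The CMLE $\hat\theta_C$ is a value of $\theta$ at which $\E_\theta\hat\theta$ equals the observed $\hat\theta$. We let it estimate $\alpha$ by $0$ if there is no solution with $\alpha\ge0$. The expansions for the MLE below are of the classical type mentioned in the introduction. We claim no novelty for them, but include proofs.

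\begin{prop}\label{P3}
We have $\E_\lambda\hat\theta-\lambda\to2$ and
\[
R(\hat\theta,\lambda)=2\lambda+13+o(1),\qquad R(\hat\theta,-\lambda)\sim2\sqrt\pi\,\lambda^{5/2}e^{-\lambda}.
\]
Furthermore, $R(\hat\theta_C,-\lambda)\ge(2\sqrt\pi+o(1))\lambda^{5/2}e^{-\lambda}$.
\end{prop}

Both estimators thus exceed \eqref{main} by a factor of order at least $\sqrt{\lambda/\ln\lambda}$.

\section{Estimators that attain the bounds}\label{upper}

\subsection{A family of unbiased estimators}

Let $p(y,j)$ be the density of $(Y,J)$ under the Wiener measure $P_0$. With $\kappa(z)=z\coth z$, L\'evy's formula \citep[Chapter XI]{RY} reads
\begin{equation}\label{levy}
\int_0^\infty e^{-z^2j/2}p(y,j)\,dj=q(y,z):=\sqrt{\frac{z}{2\pi\sinh z}}\;e^{-y^2\kappa(z)/2}.
\end{equation}
Using subscripts for partial derivatives, define
\[
K=-\frac{p_y}{yp},\qquad Q=\frac{p_{yy}-p_y/y}{y^2p}-\frac{2p_j}{p},\qquad
h=\frac{1+y^2}{2j},\qquad\mu=\frac1{2j},\qquad x=\sqrt\mu\,y.
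\]
The same letters denote these functions evaluated at $(Y,J)$. Formula \eqref{KQ} in the appendix expresses $K$ and $Q$ as ratios of one-dimensional Gaussian integrals.

Call a smooth function on $\mathbb R\times(0,\infty)$ \emph{moderate} if it and each of its derivatives is bounded by a polynomial in $|y|$, $j$ and $1/j$.

\begin{prop}\label{P4}
Let $u$ be moderate, with $u(0,j)=0$ and $u_y(0,j)=1$ for all $j$. Then
\begin{equation}\label{est}
\delta[u]=(2u_y-1)K-yuQ+\frac{u_y-1}{y^2}-\frac{u_{yy}}{y}+2yu_j,
\end{equation}
evaluated at $(Y,J)$, has finite moments of all orders and mean $\theta$ under $P_\theta$, for every real $\theta$.
\end{prop}

Hence $\frac12+\delta[u]/L$ is exactly unbiased for $\alpha$, whatever $\alpha$ and $T$ are. The proof integrates a differential operator by parts against $p$. This idea is familiar from \citet{St} and, for incomplete exponential families, from \citet{Wi}.

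\subsection{Optimal choices}

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1-y^2/3$ for $|y|\le\frac12$ and to $0$ for $|y|\ge1$. Fix also a smooth function $\eta$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We take
\begin{equation}\label{udef}
u(y,j)=\chi(y)\,\mu^{-1/2}\int_0^{\sqrt\mu\,y}v(t,\mu)\,dt .
\end{equation}
For $0<\gamma\le2$, let $\delta_\gamma$ be the estimator \eqref{est} given by
\[
v(x,\mu)=\eta(|x|-a),\qquad a=\sqrt{1+\gamma\ln(1+\mu)}.
\]
Let $\delta_*$ be the one given by
\[
v(x,\mu)=1+xk(x),\qquad k(x)=\sqrt\pi\,e^{x^2}\big(\erf(x)-\erf(\sqrt2\,x)\big).
\]
These are fixed functions of $(Y,J)$ and do not involve $\lambda$. Roughly speaking, $h$ estimates $|\theta|$, and $\delta_\gamma$ switches from $h$ to $-h$ when $|x|$ passes $a$. The MLE equals $h(1-y^2)/(1+y^2)$, so it changes sign much later.

\begin{prop}\label{P5}
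The estimators $\delta_\gamma$, $0<\gamma\le2$, and $\delta_*$ are unbiased for all $\theta$. They satisfy
\begin{align}
R(\delta_\gamma,\lambda)&=2\lambda+9+o(\lambda^{2-\gamma}),\label{up1}\\
R(\delta_\gamma,-\lambda)&\sim8\sqrt{\gamma/\pi}\;\lambda^2\sqrt{\ln\lambda}\;e^{-\lambda},\label{up2}\\
R(\delta_*,-\lambda)&\sim4\sqrt2\,\lambda^2e^{-\lambda}.\label{up3}
\end{align}
\end{prop}

All the asymptotic constants in Propositions~\ref{P1} and~\ref{P2} are therefore sharp.

The estimator $\delta_2$ has a smaller MSE than the MLE at each fixed $\alpha\ne1/2$ once $T$ is close enough to $1$. For $\alpha>1/2$ it has the best possible second-order term among unbiased estimators. For $\alpha<1/2$ the ratio of its MSE to that of the MLE, or of the CMLE, tends to zero.

If only first-order efficiency is wanted for $\alpha>1/2$, then $\delta_1$ gains a further factor $\sqrt2$ for $\alpha<1/2$. No estimator with the usual rate at $1-\alpha$, biased or not, does asymptotically better than $\delta_1$ at $\alpha$.

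It also follows that no uniformly minimum variance unbiased estimator exists when $T$ is close to $1$. It would have to match $\delta_2$ at $\alpha=1$ and $\delta_*$ at $\alpha=0$, which Proposition~\ref{P2} rules out.

\section{Discussion}\label{disc}

The bias can be removed completely for every $T$, and for $\alpha\neq1/2$ this can be done while asymptotically lowering the MSE of the MLE. What limits the MSE at $\alpha<1/2$ is the accuracy demanded at $1-\alpha$.

Unbiasedness and the inequality \eqref{hcr} hold at every horizon, but the risk comparisons are asymptotic. Since $\lambda\le L/2$ when $0\le\alpha<1/2$, they concern values of $T$ very close to $1$. We have not shown that any of our estimators dominates the MLE or the CMLE at a given $T$. The risk of $\delta[u]$ is quadratic in $u$, so one could minimize a weighted risk numerically, as \citet{MW} do, while keeping the bias exactly zero. At $\alpha=1/2$ each of our estimators of $\alpha$ has variance equal to a constant times $L^{-2}$, and the best constant is open.

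An unbiased estimator of $\alpha$ must sometimes be negative, since its mean vanishes at $\alpha=0$. Truncation at zero introduces bias but cannot increase the MSE. For $\gamma\le1$ the truncated estimator therefore still attains \eqref{main}.

\section*{Appendix}

The letters $C$ and $c$ denote positive constants that do not depend on $\lambda$, $y$ or $j$. We use Gaussian hypercontractivity: $\|F\|_r\le(r-1)\|F\|_2$ for $r\ge2$, if $F$ is an $L^2$ limit of polynomials of degree at most two in jointly Gaussian variables \citep[Chapter 5]{Ja}.

Under $P_\theta$ the variable $Y$ is centred normal with variance $s(\theta)=(1-e^{-2\theta})/(2\theta)$. Its density $f_\theta$ satisfies
\begin{equation}\label{flat}
f_{-\lambda}(y)\le f_{-\lambda}(0)\sim\sqrt{\lambda/\pi}\,e^{-\lambda},\qquad
f_{-\lambda}(y)/f_{-\lambda}(0)\to1\quad\text{locally uniformly.}
\end{equation}
We write $\E^y$ for conditional expectation given $Y=y$, which is common to $P_\lambda$ and $P_{-\lambda}$, and $\|\cdot\|_{r,y}$ for the corresponding $L^r$ norm.

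\begin{proof}[Proof of Proposition~\ref{P1}]
Let $M=(1-Y^2)/2-\theta J$ be the score, and let $M_2=M^2-J=\partial_\theta^2\ell_\theta/\ell_\theta$. Since $Y^2+J$ has a finite exponential moment of some positive order, the map $\theta\mapsto\ell_\theta/\ell_\lambda$ is smooth in $L^2(P_\lambda)$ near $\lambda$. We may thus differentiate under the expectation. Starting from $\E M=0$ and $\E J=m$, we get
\begin{equation}\label{ids}
\begin{gathered}
\E M^2=m,\qquad \E[MJ]=m',\qquad \E M^3=3m',\\
\E[M^2J]=m''+\E J^2,\qquad\E M^4=6m''+3\E J^2.
\end{gathered}
\end{equation}
At $\theta=\lambda$ we have $m'\sim-1/(2\lambda^2)$ and $m''\sim\lambda^{-3}$. Also
\begin{equation}\label{Jm}
\lambda(J-m)=-M-\tfrac12(Y^2-\E Y^2),
\end{equation}
so $\Var J\sim1/(2\lambda^3)$. Hence $\E[MM_2]=2m'\sim-\lambda^{-2}$ and $\E M_2^2=4m''+2\E J^2\sim1/(2\lambda^2)$.

If $\delta$ is unbiased and $R(\delta,\lambda)<\infty$, differentiation gives
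\begin{equation}\label{orth}
\E_\lambda[(\delta-\lambda)M]=1,\qquad\E_\lambda[(\delta-\lambda)M_2]=0.
\end{equation}
Apply the Cauchy--Schwarz inequality to $\delta-\lambda$ and the part of $M$ orthogonal to $M_2$. This yields
\[
R(\delta,\lambda)\ge\Big(m-\frac{(\E[MM_2])^2}{\E M_2^2}\Big)^{-1}
=\Big(\frac1{2\lambda}-\frac{9+o(1)}{4\lambda^2}\Big)^{-1}=2\lambda+9+o(1).
\]

Next put $\Lambda=\ell_\lambda/\ell_{-\lambda}=e^{\lambda(1-Y^2)}$. Then $\E_{-\lambda}[(\delta+\lambda)(\Lambda-1)]=2\lambda$ and
\[
\E_{-\lambda}\Lambda^2=\E_\lambda\Lambda=e^\lambda(2-e^{-2\lambda})^{-1/2}.
\]
The Cauchy--Schwarz inequality gives \eqref{hcr}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
Put $\bar\delta(y)=\E^y\delta$. We first show that
\begin{equation}\label{bar}
\int(\bar\delta-\lambda)^2f_\lambda\,dy=O(\lambda^{2-\gamma}).
\end{equation}
For $\gamma\le1$ this follows from \eqref{hyp} and Jensen's inequality. For $\gamma>1$, \eqref{orth} and $1/m\ge2\lambda$ give
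\[
\E_\lambda(\delta-\lambda-M/m)^2=R(\delta,\lambda)-1/m=O(\lambda^{2-\gamma}).
\]
The variable $\E_\lambda[M\mid Y]$ is the score of $Y$, whose second moment is $\frac12(s'/s)^2=O(\lambda^{-2})$. Thus $\E_\lambda[M/m\mid Y]$ is bounded in $L^2$. Conditioning on $Y$ now proves \eqref{bar}, because $\gamma\le2$.

Let $I=\{y:\lambda y^2\le\gamma\ln\lambda\}$, an interval of length $|I|=2\sqrt{\gamma\ln\lambda/\lambda}$. On $I$ we have $f_\lambda\ge c\lambda^{1/2-\gamma}$, so \eqref{bar} implies $\int_I(\bar\delta-\lambda)^2dy=O(\lambda^{3/2})$. By the triangle inequality in $L^2(I)$,
\[
\int_I(\bar\delta+\lambda)^2dy\ge\big(2\lambda|I|^{1/2}-O(\lambda^{3/4})\big)^2=(8+o(1))\lambda^{3/2}\sqrt{\gamma\ln\lambda}.
\]
Finally $R(\delta,-\lambda)\ge\int_I(\bar\delta+\lambda)^2f_{-\lambda}\,dy$, and \eqref{flat} gives \eqref{main}.
\end{proof}

The remaining proofs use the fact that $h$ is close to $\lambda$ whatever the value of $Y$.

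\begin{lemma}\label{L1}
For each integer $r\ge1$ there is a constant $C$ such that, for all large $\lambda$ and all $y$,
\[
\|h-\lambda\|_{r,y}\le C\Big(\sqrt{\frac{\lambda}{1+y^2}}+\lambda^2e^{-2\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi_n$ be the coefficients of $Z$ in the orthonormal basis $(-1)^{n+1}\sqrt2\sin(\pi n\,\cdot)$, so that $J=\sum\xi_n^2$. Under $P_0$ and given $Y=y$, they are independent $N(\sqrt2y/(\pi n),(\pi n)^{-2})$ variables. Tilting by $e^{-\lambda^2J/2}$ shows that under $\E^y$ they are independent $N(yb_n,\sigma_n^2)$ variables, where
\[
\sigma_n^2=\frac1{\lambda^2+\pi^2n^2},\qquad b_n=\sqrt2\,\pi n\sigma_n^2,\qquad\sum b_n^2\le2\sum\sigma_n^2\le\frac1\lambda .
\]

Put $d=\lceil\lambda\rceil$ and $S=\sum_{n\le d}\xi_n^2$. Then $S\ge c\lambda^{-2}\Gamma$, where $\Gamma=\sum_{n\le d}\xi_n^2/\sigma_n^2$ is noncentral $\chi^2_d$ with noncentrality $\nu=y^2\sum_{n\le d}b_n^2/\sigma_n^2\ge c\lambda y^2$. Represent $\Gamma$ as $\chi^2_{d+2\Pi}$, with $\Pi$ Poisson of mean $\nu/2$. For $d\ge4r$,
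\[
\E\Gamma^{-r}=\E\prod_{i=1}^r(d+2\Pi-2i)^{-1}\le\min\{(2/d)^r,\nu^{-r}\},
\]
where we used $\E\prod_{i=1}^r(\Pi+i)^{-1}\le(2/\nu)^r$. Consequently
\begin{equation}\label{neg}
\|1/J\|_{r,y}\le\|1/S\|_{r,y}\le C\lambda/(1+y^2).
\end{equation}

By \eqref{levy},
\[
2\lambda\E^yJ=\coth\lambda-\lambda^{-1}+y^2\kappa'(\lambda)=(1+y^2)\big(1+O(\lambda e^{-2\lambda})\big)-\lambda^{-1}.
\]
The conditional variance of $J$ is $\sum(2\sigma_n^4+4y^2b_n^2\sigma_n^2)\le4\lambda^{-2}\E^yJ$. Hypercontractivity therefore gives
\[
\|1+y^2-2\lambda J\|_{2r,y}\le C\Big(\sqrt{(1+y^2)/\lambda}+(1+y^2)\lambda e^{-2\lambda}\Big).
\]
Since $h-\lambda=(1+y^2-2\lambda J)/(2J)$, the lemma follows from \eqref{neg} and H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P3}]
Under $P_\lambda$ put $\Delta=J/m-1$, so that $\hat\theta-\lambda=M/(m(1+\Delta))$. By \eqref{Jm} and hypercontractivity, $M=O(\lambda^{-1/2})$ and $\Delta=-2M+O(\lambda^{-1})$ in every $L^r$. By \eqref{neg}, $(1+\Delta)^{-1}$ is bounded in every $L^r$. Expanding in $\Delta$ gives
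\begin{align*}
\E_\lambda\hat\theta-\lambda&=m^{-1}\E[M(1-\Delta)]+O(\lambda^{-1/2})=-m'/m^2+o(1)=2+o(1),\\
R(\hat\theta,\lambda)&=m^{-2}\E[M^2(1-2\Delta+3\Delta^2)]+O(\lambda^{-1/2}).
\end{align*}
By \eqref{ids}, $\E[M^2\Delta]=(m''+\Var J)/m\sim3\lambda^{-2}$ and $\E[M^2\Delta^2]\sim4\E M^4\sim3\lambda^{-2}$. As $1/m=2\lambda+1+o(1)$, the risk is $2\lambda+13+o(1)$.

For the point $-\lambda$, the identity $\hat\theta=h(1-Y^2)/(1+Y^2)$ shows that
\begin{equation}\label{mleapp}
\Big|\hat\theta+\lambda-\frac{2\lambda}{1+Y^2}\Big|\le|h-\lambda|.
\end{equation}
Lemma~\ref{L1} and \eqref{flat} give $\E_{-\lambda}(h-\lambda)^2=O(\lambda^{3/2}e^{-\lambda})$. For each fixed $C_0\ge0$, dominated convergence gives
\begin{equation}\label{cauchy}
\E_{-\lambda}\Big(\frac{2\lambda}{1+Y^2}-C_0\Big)_+^2\sim4\lambda^2f_{-\lambda}(0)\int\frac{dy}{(1+y^2)^2}\sim2\sqrt\pi\,\lambda^{5/2}e^{-\lambda}.
\end{equation}
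Taking $C_0=0$ proves the claim for the MLE.

The bias $\E_\theta\hat\theta-\theta$ is continuous in $\theta$. We have just seen that it has finite limits at $\pm\infty$, so it is bounded by some $C_0$. Thus $\hat\theta_C\ge\hat\theta-C_0$ whenever the equation defining $\hat\theta_C$ has a solution. Otherwise $\hat\theta_C=-L/2$ and the observed $\hat\theta$ is below $\E_{-L/2}\hat\theta$, so the same inequality holds. By \eqref{mleapp},
\[
|\hat\theta_C+\lambda|+|h-\lambda|\ge\Big(\frac{2\lambda}{1+Y^2}-C_0\Big)_+,
\]
and \eqref{cauchy} completes the proof.
\end{proof}

We next use a standard result of Malliavin calculus \citep[Section 2.1]{Nu}. Suppose that the components of a random vector $F$ belong to $\mathbb D^\infty$, and that the inverse determinant of its Malliavin matrix has all moments. Then $F$ has a density in the Schwartz class. Moreover, for each multi-index $\beta$ there is a variable $H_\beta$ with all moments such that $\E[\partial^\beta\varphi(F)]=\E[\varphi(F)H_\beta]$ for all test functions $\varphi$.

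\begin{lemma}\label{L2}
The density $p$ is smooth. For every $\theta$ and $\beta$, the function $\ell_\theta\,\partial^\beta p$ decays faster than any power of $|y|+j+1/j$. The variables $Y$, $J$, $1/J$ and $(\partial^\beta p/p)(Y,J)$ have all moments under $P_\theta$.
\end{lemma}

\begin{proof}
Under $P_\theta$, the components of $F=(Y,J)$ lie in a finite sum of Wiener chaoses of $B$, hence in $\mathbb D^\infty$. Their derivatives are
\[
D_tY=e^{-\theta(1-t)},\qquad D_tJ=2\int_t^1e^{-\theta(r-t)}Z_r\,dr.
\]
The Malliavin determinant is $\|DY\|^2\|(DJ)^\perp\|^2$, where $\perp$ denotes projection in $L^2[0,1]$ orthogonally to the deterministic function $DY$. The map $Z\mapsto DJ$ is linear and injective, so $(DJ)^\perp$ is centred Gaussian with a covariance of infinite rank. For every $n$ its squared norm therefore dominates a positive multiple of a $\chi^2_n$ variable. Hence the determinant has all negative moments.

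It follows that $p_\theta=\ell_\theta p$ is a Schwartz function. It vanishes for $j\le0$, so its derivatives have the stated decay. Also $(\partial^\beta p_\theta/p_\theta)(F)=\pm\E[H_\beta\mid F]$ has all moments. Since $\ln\ell_\theta$ is a polynomial, Leibniz' rule applied to $p=p_\theta/\ell_\theta$ gives the assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P4}]
By \eqref{lik},
\[
-(\partial_y^2+2y^2\partial_j)\ell_\theta=\theta\ell_\theta,\qquad -y^{-1}\partial_y\ell_\theta=\theta\ell_\theta .
\]
Put $w=u/y$. The conditions at $y=0$ and Taylor's formula show that $w$ and $(1-w)/y$ are moderate. So the operator
\[
\mathcal D=-w(\partial_y^2+2y^2\partial_j)-\frac{1-w}{y}\,\partial_y
\]
has moderate coefficients, and $\mathcal D\ell_\theta=\theta\ell_\theta$. Its formal adjoint is given by
\[
\mathcal D^*p=-\partial_y^2(wp)+2y^2\partial_j(wp)+\partial_y\Big(\frac{1-w}{y}\,p\Big).
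\]
By Lemma~\ref{L2}, $\mathcal D^*p/p$ has all moments and integration by parts produces no boundary terms. The derivatives of $p$ vanish almost everywhere on $\{p=0\}$. Therefore
\[
\E_\theta\Big[\frac{\mathcal D^*p}{p}\Big]=\iint\ell_\theta\,\mathcal D^*p=\iint p\,\mathcal D\ell_\theta=\theta .
\]
Carrying out the differentiations gives
\[
\frac{\mathcal D^*p}{p}=w(K-y^2Q)+(2yw_y+w-1)K-w_{yy}-\frac{w_y}y+\frac{w-1}{y^2}+2y^2w_j .
\]
This equals \eqref{est}, since $u_y=w+yw_y$ and $u_{yy}=2w_y+yw_{yy}$.
\end{proof}

To evaluate the risks we need two approximations of $K$.

\begin{lemma}\label{L3}
{\rm(a)} There is a $j_0\in(0,\frac12]$ such that, uniformly for $|y|\le1$ and $j\le j_0$,
\[
K=h-\frac3{1+y^2}+O(j),\qquad Q=O(j).
\]
{\rm(b)} For all large $\lambda$ and all $|y|\ge1$, we have $\E^y(K-\kappa(\lambda))^2\le C\lambda/y^2$.
\end{lemma}

\begin{proof}
(a) Laplace inversion of \eqref{levy} gives $p=(2\pi i)^{-1}\int q(y,z)e^{z^2j/2}z\,dz$, along the branch of the hyperbola $\operatorname{Re}z^2=h^2$ through $h$. For $p_y$, $p_{yy}$ and $p_j$ the integrand acquires the factors $-y\kappa$, $y^2\kappa^2-\kappa$ and $z^2/2$. The integrand equals $\pi^{-1/2}e^{-jh^2/2}e^{j(z-h)^2/2}G(z)$, where
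\[
G(z)=z^{3/2}(1-e^{-2z})^{-1/2}\exp\Big(-\frac{y^2z}{e^{2z}-1}\Big)
\]
is analytic for $\operatorname{Re}z>0$.

We may move the contour to the line $\operatorname{Re}z=h$. Indeed, for fixed $(y,j)$, consider the horizontal connecting segments at height $\pm\rho$. The integrand decays like a Gaussian function of $\rho$ where $\operatorname{Re}z\le\rho/2$, and exponentially on the rest. With $\zeta=h+iN/\sqrt j$ and $N$ standard normal, we obtain
\begin{equation}\label{KQ}
p=\frac{e^{-jh^2/2}}{\pi\sqrt{2j}}\,\E G(\zeta),\qquad
K=\frac{\E[\kappa(\zeta)G(\zeta)]}{\E G(\zeta)},\qquad
Q=\frac{\E[(\zeta/\sinh\zeta)^2G(\zeta)]}{\E G(\zeta)}.
\end{equation}

Let $|y|\le1$ and $j\to0$, so that $h$ is of order $1/j$. We have
\[
|\zeta^{-3/2}G(\zeta)-1|\le C|\zeta|e^{-2h}\exp(C|\zeta|e^{-2h}).
\]
This quantity, $\kappa(\zeta)-\zeta$ and $(\zeta/\sinh\zeta)^2$ are all $O(e^{-h})$ in every $L^r$. For $b\in\{\frac32,\frac52\}$, Taylor's formula with a fourth-order remainder gives
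\[
\E\zeta^b=h^b\Big(1-\frac{b(b-1)}{2jh^2}+O(j^2)\Big).
\]
Hence $p>0$, $Q=O(j)$ and $K=h-3/(2jh)+O(j)$. Since $2jh=1+y^2$, this is (a).

(b) We use the notation from the proof of Lemma~\ref{L1}. Let $\varphi\in C_c^\infty(0,\infty)$. The conditional density of $J$ is $p(y,j)e^{-\lambda^2j/2}/q(y,\lambda)$, so
\begin{equation}\label{score}
\frac d{dy}\E^y\varphi(J)=-y\,\E^y[\varphi(J)(K-\kappa(\lambda))].
\end{equation}
We compute this derivative in a second way, by differentiating the density of $\xi_1,\dots,\xi_d$ and shifting the other coordinates. The result is $\E^y[\varphi(J)A_1+\varphi'(J)A_2]$, where
\[
A_1=\sum_{n\le d}\frac{b_n(\xi_n-yb_n)}{\sigma_n^2},\qquad A_2=2\sum_{n>d}b_n\xi_n .
\]
Here $\E^yA_1^2\le2d$ and $\E^yA_2^2\le8y^2/\lambda^2$.

Put $\psi_n=\xi_n/(2S)$ for $n\le d$, and write $\partial_n=\partial/\partial\xi_n$. Then $\varphi'(J)=\sum_{n\le d}\psi_n\partial_n\varphi(J)$. For large $d$ the field $\psi$ has square integrable weak derivatives. Gaussian integration by parts in $\xi_1,\dots,\xi_d$ gives $\E^y[\varphi'(J)A_2]=\E^y[\varphi(J)A_2A_3]$, with
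\[
A_3=\sum_{n\le d}\Big(\frac{\psi_n(\xi_n-yb_n)}{\sigma_n^2}-\partial_n\psi_n\Big).
\]
The Jacobian matrix of $\psi$ is a reflection divided by $2S$. The second moment formula for the Gaussian divergence \citep[Section 1.3]{Nu} and \eqref{neg} thus give
\[
\E^yA_3^2=\E^y\sum_{n\le d}\frac{\psi_n^2}{\sigma_n^2}+\E^y\sum_{i,n\le d}\partial_i\psi_n\,\partial_n\psi_i
\le\E^y\Big[\frac1{4\sigma_d^2S}+\frac d{4S^2}\Big]\le\frac{C\lambda^3}{y^2}.
\]
As $A_2$ and $A_3$ are independent, $\E^y(A_1+A_2A_3)^2\le C\lambda$. So \eqref{score} is at most $C\sqrt\lambda\,\|\varphi(J)\|_{2,y}$ in absolute value, and (b) follows by duality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P5}]
Let $\delta$ be $\delta_\gamma$ or $\delta_*$, and set $a=1$ in the second case.

\emph{Step 1: the function $v$.} Put
\[
V(x,\mu)=\int_0^xv(t,\mu)\,dt,\qquad g=2v+\frac{v-1}{x^2}-\frac{v_x}x .
\]
For $\delta_\gamma$ we have $v=1$ if $|x|\le a$ and $v=0$ if $|x|\ge a+1$. In particular $|g|\le2+C/a$.

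For $\delta_*$ we have $k'=2xk+2-2\sqrt2e^{-x^2}$, so that $g=2v-k'=2\sqrt2e^{-x^2}$. The expansion of the normal tail gives $k=-1/x+O(|x|^{-3})$, and hence $v=O(x^{-2})$, as $|x|\to\infty$. The differential equation shows that all derivatives of $k$ grow at most polynomially.

In both cases \eqref{udef} satisfies the conditions of Proposition~\ref{P4}, so $\delta$ is unbiased. By Propositions~\ref{P1} and~\ref{P2}, only the upper bounds in \eqref{up1}--\eqref{up3} remain to be proved. In both cases we also have
\begin{equation}\label{prof}
\begin{gathered}
|v|+|g|\le C,\qquad x^2|v|\le Ca^2,\qquad|V|+|xv|+\mu|V_\mu|\le Ca,\\
|g|\le C/x^2\quad\text{for }|x|\ge a+1.
\end{gathered}
\end{equation}

\emph{Step 2: a pointwise approximation.} Let $\mathcal A=\{|y|\le1,\ j\le j_0\}$. Write $u=\chi U$ with $U=\mu^{-1/2}V$. Then $U_y=v$, $U_{yy}=\sqrt\mu\,v_x$, $|U|\le C\min\{|y|,a/\sqrt\mu\}$ and
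\[
U_j=\sqrt\mu\,(V-xv-2\mu V_\mu)=O(a\sqrt\mu).
\]
Since $\chi-1=O(y^2)$ and $\chi'=O(|y|)$, we have on $\mathcal A$
\[
\frac{u_y-1}{y^2}-\frac{u_{yy}}y=\chi\mu\Big(\frac{v-1}{x^2}-\frac{v_x}x\Big)+O(1).
\]
Lemma~\ref{L3}(a) gives $K=h+O(1)=\mu+x^2+O(1)$ and $yuQ=O(1)$. By \eqref{prof}, it follows that $2u_yK=2\chi\mu v+O(a^2+a\sqrt\mu)$. Inserting these estimates in \eqref{est} and using $a\le C\mu^{1/8}$, we find
\begin{equation}\label{point}
\delta=-h+\chi\mu g+O(\mu^{5/8})\qquad\text{on }\mathcal A .
\end{equation}
In particular $|\delta|\le Ch$ on $\mathcal A$.

\emph{Step 3: negligible events.} On $\{|Y|\le1,\ J>j_0\}$ we have $\ell_{\pm\lambda}\le e^{\lambda/2-\lambda^2j_0/2}$. Since $\E_0\delta^2<\infty$, this event contributes $O(e^{-c\lambda^2})$ to both risks.

Let $\mathcal G=\{|Y|\le1,\ |h-\lambda|\le\lambda^{3/4}\}$. For large $\lambda$ we have $\mathcal G\subset\mathcal A$, and $\lambda/3\le\mu\le\lambda+\lambda^{3/4}$ on $\mathcal G$. By Lemma~\ref{L1}, the conditional probability of $\mathcal A\setminus\mathcal G$ is smaller than any power of $1/\lambda$, uniformly in $y$. Together with $|\delta|\le Ch$ this gives
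\[
\sup_{|y|\le1}\E^y\big[(\delta\pm\lambda)^2;\ \mathcal A\setminus\mathcal G\big]\to0 .
\]
So $\mathcal A\setminus\mathcal G$ contributes $o(1)$ to the risk at $\lambda$ and $o(\sqrt\lambda\,e^{-\lambda})$ to the risk at $-\lambda$. It remains to consider $\mathcal G$ and $\{|Y|>1\}$.

\emph{Step 4: the risk of $\delta_\gamma$ at $\lambda$.} On $\{|Y|>1\}$ we have $\ell_\lambda\le e^{-\lambda^2J/2}$. Since $\E_0\delta^4<\infty$ and $\E_0e^{-\lambda^2J}=(\cosh\sqrt2\lambda)^{-1/2}$, the Cauchy--Schwarz inequality shows that this event contributes $o(1)$.

On $\mathcal G\cap\{|x|\ge a\}$ we have $|\delta-\lambda|\le C\lambda$ and
\[
\lambda Y^2\ge a^2/(1+\lambda^{-1/4})\ge\gamma\ln\lambda-C.
\]
The variance of $\sqrt\lambda\,Y$ is at most $\frac12$, so this event has probability $O(\lambda^{-\gamma}/\sqrt{\ln\lambda})$. It contributes $o(\lambda^{2-\gamma})$.

On $\mathcal G\cap\{|x|<a\}$ we have $|y|<\frac12$ for large $\lambda$, so locally $u=y-y^3/3$. By \eqref{est} and Lemma~\ref{L3}(a),
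\[
\delta=(1-2Y^2)K+1+O(J)=\hat\theta-2+O(\lambda Y^4+Y^2+\lambda^{-1}).
\]
The remainder has norm $O(1/\lambda)$ in $L^2(P_\lambda)$. Proposition~\ref{P3} gives $\E_\lambda(\hat\theta-2-\lambda)^2=2\lambda+9+o(1)$. This event therefore contributes at most $2\lambda+9+o(1)$, which proves \eqref{up1}.

\emph{Step 5: the risks at $-\lambda$.} For $|y|>1$ we have $u=0$ and $\delta=-K-y^{-2}$. Lemma~\ref{L3}(b) and \eqref{flat} give
\[
\E_{-\lambda}[(\delta+\lambda)^2;\ |Y|>1]\le C\lambda f_{-\lambda}(0)+C(\kappa(\lambda)-\lambda)^2=O(\lambda^{3/2}e^{-\lambda}),
\]
which is negligible.

Put $\|F\|_{\mathcal G}^2=\int_{-1}^1\E^y[F^2;\mathcal G]\,dy$. The contribution of $\mathcal G$ is at most $f_{-\lambda}(0)\|\delta+\lambda\|_{\mathcal G}^2$. By \eqref{point} and Lemma~\ref{L1},
\begin{equation}\label{last}
\|\delta+\lambda\|_{\mathcal G}\le\|\mu g\|_{\mathcal G}+O(\lambda^{5/8}).
\end{equation}
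If $|y|>\lambda^{-1/4}$, then $|x|\ge a+1$ on $\mathcal G$, so $|\mu g|\le C/y^2$ by \eqref{prof}. These values of $y$ contribute $O(\lambda^{3/4})$ to $\|\mu g\|^2_{\mathcal G}$. If $|y|\le\lambda^{-1/4}$, then $\mu=\lambda(1+O(\lambda^{-1/4}))$ uniformly on $\mathcal G$.

For $\delta_\gamma$ we then have $a=\bar a+o(1)$, where $\bar a=\sqrt{\gamma\ln\lambda}$. In this range $|\mu g|\le(2+o(1))\lambda$. Moreover $|\mu g|\le C/y^2$ as soon as $\sqrt\lambda\,|y|\ge\bar a+2$. Hence
\[
\|\mu g\|_{\mathcal G}^2\le(4+o(1))\lambda^2\,\frac{2(\bar a+2)}{\sqrt\lambda}+O(\lambda^{3/2})
=(8+o(1))\lambda^{3/2}\sqrt{\gamma\ln\lambda}.
\]
For $\delta_*$ we get instead
\[
\|\mu g\|_{\mathcal G}^2\le(8+o(1))\lambda^2\int e^{-(2-o(1))\lambda y^2}dy+O(\lambda^{3/4})=(4\sqrt{2\pi}+o(1))\lambda^{3/2}.
\]
Inserting these bounds in \eqref{last}, squaring, and multiplying by $f_{-\lambda}(0)\sim\sqrt{\lambda/\pi}\,e^{-\lambda}$ gives the upper bounds in \eqref{up2} and \eqref{up3}.
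\end{proof}

\begin{thebibliography}{99}

\bibitem[Barczy and Pap(2011)]{BP}
Barczy, M., Pap, G. (2011). Explicit formulas for Laplace transforms of certain functionals of some time inhomogeneous diffusions. \emph{J. Math. Anal. Appl.} 380, 405--424.

\bibitem[Bercu et~al.(2012)]{BCS}
Bercu, B., Coutin, L., Savy, N. (2012). Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. \emph{Stochastic Process. Appl.} 122, 3393--3424.

\bibitem[Bhattacharyya(1946)]{Bh}
Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.

\bibitem[Brown and Low(1996)]{BL}
Brown, L.D., Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

\bibitem[Chapman and Robbins(1951)]{CR}
Chapman, D.G., Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22, 581--586.

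\bibitem[G\"orgens and Thulin(2014)]{GT}
G\"orgens, M., Thulin, M. (2014). Bias-correction of the maximum likelihood estimator for the $\alpha$-Brownian bridge. \emph{Statist. Probab. Lett.} 93, 78--86.

\bibitem[Han and Kordzakhia(2025)]{HK}
Han, J.S., Kordzakhia, N. (2025). On finite time span estimators of parameters for Ornstein--Uhlenbeck processes. arXiv:2503.23677.

\bibitem[Hansen(2014)]{Han}
Hansen, B.E. (2014). Asymptotic moments of autoregressive estimators with a near unit root and minimax risk. \emph{Advances in Econometrics} 33, 3--21.

\bibitem[Janson(1997)]{Ja}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Liptser and Shiryaev(2001)]{LS}
Liptser, R.S., Shiryaev, A.N. (2001). \emph{Statistics of Random Processes II: Applications}, 2nd ed. Springer.

\bibitem[M\"uller and Wang(2019)]{MW}
M\"uller, U.K., Wang, Y. (2019). Nearly weighted risk minimal unbiased estimation. \emph{J. Econometrics} 209, 18--34.

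\bibitem[Nualart(2006)]{Nu}
Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

\bibitem[Phillips(2012)]{Ph}
Phillips, P.C.B. (2012). Folklore theorems, implicit maps, and indirect inference. \emph{Econometrica} 80, 425--454.

\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D., Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

\bibitem[Stein(1981)]{St}
Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

\bibitem[Wijsman(1958)]{Wi}
Wijsman, R.A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.

\end{thebibliography}

\end{document}
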